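# Tight Cubic Bounds of Uniform Stability in Gradient-Based Bilevel Algorithms with One Hyperparameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Known lower bounds on the uniform stability of gradient-based hyperparameter optimization (HO) grow exponentially in the sum $\tau$ of the outer step sizes. The instability behind them lives in a single direction. This paper asks how unstable a single direction can be when the hyperparameter stays in a bounded range and is initialized at random, and finds that the growth is only cubic. Consider one hyperparameter, a smooth nonconvex problem with Lipschitz Hessian, and constant or $c/t$ step sizes. After $T$ steps on $m$ validation points, the worst-case uniform stability has order $\min\{\tau^3,T,m\}/m$, and the worst-case generalization error has order $\min\{\tau^3,\sqrt T,\sqrt m\}/m$. For $c/t$ steps, this replaces a power of $T$ by $\log^3T$. The upper bound compares the algorithm with its time reversal. The lower bound is attained near an inflection point of the loss. The schedule matters: a single drop in the step size can restore exponential growth.

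## 1 Introduction

Gradient-based HO trains a model in an inner loop and runs stochastic gradient descent (SGD) on the validation loss in an outer loop. The outer gradient comes from unrolling differentiation (UD) [4] or from the implicit function theorem (IFT) [5]. Since the outer loop fits the validation set, it can also overfit it, and uniform stability is the standard way to bound this effect.

Bao et al. [2] prove stability upper bounds for UD, and Wang et al. [1] show that the recursion underlying them is tight. Both bounds grow exponentially in $\tau=\sum_t\alpha_t$, where $\alpha_t$ is the outer step size. The lower bound rests on expansion properties that hold along one fixed vector, so it is in effect a statement about one hyperparameter (Proposition 4.1). These properties also make every update stretch that direction, which is impossible on a bounded range.

This leads to the question studied here. *How unstable can one direction be if its range is bounded and its starting point is random?* A bounded range still allows exponential expansion near a local maximum. Nor does a random start obviously help, because the dynamics may first concentrate the iterates and then expand them. Indeed, Proposition 5.5 shows that sampling noise can do exactly this.

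For the two schedules considered in [1], the question nevertheless has a sharp polynomial answer. The contributions are as follows. (1) We prove a stability upper bound of order $\min\{\tau^3,T,m\}/m$ for UD and IFT, with no convexity, nondegeneracy or injected noise, and for models of any dimension. (2) We give one fixed example that attains this bound and also determines the worst-case generalization error. (3) We show that the cubic bound holds under every schedule for full-batch updates, but fails for SGD after one drop in the step size. Appendix A compares the results with earlier bounds.

## 2 Related work

**Stability of SGD.** Uniform stability was introduced in [6]. For $\gamma$-smooth losses, Hardt et al. [3] obtain $O(\tau/m)$ in the convex case and $O(T^{c\gamma/(1+c\gamma)}/m)$ in the bounded nonconvex case with steps $c/t$. The nonconvex bounds of [7], and those of [9] under a Lipschitz Hessian, are also powers of $T$. Gradient descent from a prescribed start can be unstable on simple nonconvex losses [8]. Better dependence on time is known with injected noise or curvature conditions [10, 11]. Clerico et al. [12] use a random start as the only source of noise in PAC-Bayes bounds, which do not control the distance between two runs.

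**Stability for bilevel programming.** The closest works are [1, 2], and further upper bounds appear in [13, 14]. Generalization lower bounds are left open in [1]. To our knowledge, no earlier stability bound is polynomial in $\tau$ for general smooth nonconvex losses without injected noise, even in one dimension.

**Borrowed ideas.** Passing from monotone random maps to their inverses is a form of Siegmund duality [15]. Bounded distortion [16] and the passage time through a saddle-node bottleneck [17] are classical in one-dimensional dynamics. The step from sensitivity to generalization uses the identity behind the fingerprinting lemma [18]. Attraction of SGD to local maxima was observed in [19].

## 3 Problem formulation

### 3.1 Notations

We write $|I|$ for the length of an interval, $\tau_t=\sum_{s\le t}\alpha_s$ and $\tau=\tau_T$. Twin datasets $S\simeq\tilde S$ differ in one example. Constants hidden in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on the quantities $|\Lambda|,L,\gamma,\rho,P$ of Assumption 3.1.

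### 3.2 HO as bilevel programming

Fix a training set and let $S=(z_1,\dots,z_m)$ be the validation set. Given a scalar hyperparameter $\lambda$, the inner loop restarts, takes $K$ gradient steps with random seed $\xi$, and returns a model $\theta_K(\lambda;\xi)$. The compound validation loss is
$$\mathcal L(\lambda;z)=\mathbb E_\xi\,\ell^{\rm val}(\lambda,\theta_K(\lambda;\xi);z).$$
Let $g(\lambda;z,\xi)$ be the hypergradient computed by UD or IFT. As in [1, Algorithm 1], the outer loop is
$$\lambda_t=G_t(\lambda_{t-1}),\qquad G_t(\lambda)=\lambda-\alpha_t\,g(\lambda;z_{i_t},\xi_t),\qquad 1\le t\le T. \tag{1}$$
The indices $i_t$ are uniform on $[m]$ and the seeds $\xi_t$ are identically distributed. The indices, the seeds and $\lambda_0$ are mutually independent.

**Assumption 3.1.** There is a compact interval $\Lambda$ such that, for all $z$ and $\xi$:

1. On $\Lambda$, the loss $\mathcal L(\cdot;z)$ is $L$-Lipschitz, $|g|\le L$, $|g'|\le\gamma$, and $g'$ is $\rho$-Lipschitz.
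2. We have $\alpha_t\gamma\le1/2$, and every update maps $\Lambda$ into $\Lambda$.
3. The start $\lambda_0\in\Lambda$ is independent of the data and has density at most $P$.

Item 1 asks for one more derivative than [1, 2]. The upper bounds do not need $g$ to be the derivative of $\mathcal L$. Invariance of $\Lambda$ can therefore be enforced by multiplying $g$ by a smooth cutoff that vanishes at the endpoints.

### 3.3 Generalization and stability of HO

Let $\lambda_T$ and $\tilde\lambda_T$ be the outputs on twin datasets with shared randomness. Following [1, 2], define
$$\epsilon_{\rm arg}=\sup_{S\simeq\tilde S}\mathbb E|\lambda_T-\tilde\lambda_T|,\qquad 
\epsilon_{\rm stab}=\sup_{S\simeq\tilde S,\,z}\big|\mathbb E[\mathcal L(\lambda_T;z)-\mathcal L(\tilde\lambda_T;z)]\big|.$$
For $S\sim\mathcal D^m$, the generalization error is
$$\epsilon_{\rm gen}=\mathbb E\Big[\mathbb E_{z\sim\mathcal D}\mathcal L(\lambda_T;z)-\frac1m\sum_{i=1}^m\mathcal L(\lambda_T;z_i)\Big].$$
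By [2, Theorem 1] and Lipschitz continuity, $|\epsilon_{\rm gen}|\le\epsilon_{\rm stab}\le L\epsilon_{\rm arg}$.

## 4 Expansion properties along one direction

### 4.1 Directional expansion is one-dimensional

The lower bound in [1, Theorem 5.1] assumes the two collinearity conditions below, together with bounds on the coefficients.

**Proposition 4.1** (Reduction to one direction, proof in Appendix B.1). *Consider SGD on differentiable losses $\mathcal L(\cdot;z)$ on $\mathbb R^d$, with twin datasets differing at index $i$. Let $\boldsymbol v$ be a unit vector such that:*

- *for each $z\in S$, the difference $\nabla\mathcal L(\boldsymbol\lambda;z)-\nabla\mathcal L(\boldsymbol\lambda';z)$ is parallel to $\boldsymbol v$ whenever $\boldsymbol\lambda-\boldsymbol\lambda'$ is;*
- *the difference $\nabla\mathcal L(\cdot;z_i)-\nabla\mathcal L(\cdot;\tilde z_i)$ is everywhere parallel to $\boldsymbol v$.*

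*Then the two runs agree on $\boldsymbol v^\perp$, and the $\boldsymbol v$-coordinate of each run follows a one-dimensional SGD.*

Our upper bound on $\epsilon_{\rm arg}$ therefore covers every such problem whose $\boldsymbol v$-coordinate satisfies Assumption 3.1.

### 4.2 Forward and backward chains

In one dimension the updates are increasing and invertible, and their inverses resemble updates with the opposite drift. The next definition records this. It refers to a constant $M\ge\max\{1,3L\}$ and a compact interval $\Omega\supset\Lambda$.

**Definition 4.2** ($u$-chain). Let $u:\mathbb R\to\mathbb R$ vanish outside $\Omega$, with $|u|$, $|u'|$ and the Lipschitz constant of $u'$ at most $M$. A *$u$-chain* with steps $\beta_1,\dots,\beta_N$ is a sequence of independent increasing $C^1$ diffeomorphisms $H_n$ of $\mathbb R$, equal to the identity outside $\Omega$, such that for all $x$ and both signs,
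$$|H_n^{\pm1}(x)-x|\le M\beta_n,\qquad |\mathbb EH_n^{\pm1}(x)-x\mp\beta_nu(x)|\le M\beta_n^2,$$
$$|(H_n^{\pm1})'(x)-1|\le M\beta_n,\qquad |\mathbb E(H_n^{\pm1})'(x)-1\mp\beta_nu'(x)|\le M\beta_n^2.$$
We write $H_{1:n}=H_n\circ\dots\circ H_1$.

The inverses of a $u$-chain, taken in reverse order, form a $(-u)$-chain.

**Lemma 4.3** (Two-sided bound, proof in Appendix B.2). *Under Assumption 3.1, one can extend $g$ to $\mathbb R$ and choose $M,|\Omega|\lesssim1$ with the following properties. If the examples in (1) are drawn i.i.d. from any finitely supported law, then $(G_t)$ is a $v$-chain with $v=-\mathbb Eg$. Moreover, with $\Phi_{s,t}=G_t\circ\dots\circ G_{s+1}$,*
$$\epsilon_{\rm arg}\lesssim\frac1m\sup\sum_{t=1}^TR_t,\qquad 
R_t=\sup_{I}\min\big\{\mathbb E|\Phi_{t,T}(I)|,\ \mathbb E|\Phi_{0,t-1}^{-1}(I)|\big\}.$$
*The first supremum is over such laws, and the second is over intervals $I\subset\Omega$ of length $3L\alpha_t$.*

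Instability thus requires an interval that is stretched both by the future and by the reversed past.

### 4.3 Quadratic bounds on expansion

For the flow $\dot x=u(x)$, a perturbation is multiplied by the ratio of the final speed to the initial speed. A point with speed far below $\tau^{-2}$ can reach unit speed within time $\tau$ only by leaving a repelling zero of $u$. In reversed time, that zero attracts. So one of the two time directions should expand by at most $O(\tau^2)$.

The next two lemmas prove this in the presence of noise. In both, $\tau\ge1$ and
$$r=\frac1{20M\tau}.$$
The constants $c_1,c_2>0$ are small and depend only on $M$.

**Lemma 4.4** (Constant steps, proof in Appendix B.3). *Let $(H_n)$ be an i.i.d. $u$-chain with step $\alpha$, where $\tau=\alpha T$ and $\alpha\le c_1\tau^{-2}$. Let $I\subset\Omega$ be an interval with $|I|\le M\alpha$ that contains a point where $u'\le0$. Then $\mathbb E|H_{1:N}(I)|\lesssim\alpha\tau^2$ for all $N\le T$.*

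Lemma 4.4 allows enough noise to carry the iterate over shallow barriers. For $c/t$ steps, the noise is weaker after a short initial phase. Define the repelling and attracting sets
$$Z^\pm(u)=\{x:\ \pm u'(x)\ge1/\tau,\ \ |u(x)|\le r|u'(x)|\}.$$

**Lemma 4.5** (Weak noise, proof in Appendix B.4). *Let $(H_n)_{n\le N}$ be a $u$-chain with $\sum\beta_n\le\tau$ and $\sum\beta_n^2\le c_2\tau^{-3}$.*

1. *If $\operatorname{dist}(x,Z^-(u))\le6r$, then $\mathbb EH_{1:N}'(x)\lesssim1$.*
2. *If $\operatorname{dist}(x,Z^+(u))>5r$, then $\mathbb EH_{1:N}'(x)\lesssim\tau^2$.*

## 5 Tight bounds on stability and generalization in HO

### 5.1 Upper bounds

**Theorem 5.1** (Cubic upper bound, proof in Appendix B.5). *Suppose Assumption 3.1 holds, $\tau\ge1$, and either $\alpha_t\equiv\alpha$ or $\alpha_t=c/t$. Then*
$$\epsilon_{\rm stab}\lesssim\epsilon_{\rm arg}\lesssim\frac{\min\{\tau^3,\,T,\,m\}}m,\qquad |\epsilon_{\rm gen}|\lesssim\frac{\min\{\tau^3,\,\sqrt T,\,\sqrt m\}}m .$$

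The term $\tau^3$ is the substance of the theorem, and the other terms are elementary. The constants are uniform in $\alpha$ and $c$. The inner problem and its length $K$ enter only through $L,\gamma,\rho$.

### 5.2 An example with a bottleneck

**Example 5.2.** Let $q$ be smooth on $[-3,5]$, with $q(x)=x^2$ on $[-3,3]$ and $q(5)=-1$. Let $\chi\ge0$ be smooth, supported in $[2,3]$, with $\int\chi=1$. For $z=(y,b)\in\{0,1\}\times[-1,1]$, put
$$F(x;z)=-\int_0^x\big(q(w)+b+y\chi(w)\big)\,dw .$$
Let $x(\lambda)$ be the increasing affine map from $\Lambda$ onto $[-3,5]$. Set $\mathcal L(\lambda;z)=s_0F(x(\lambda);z)$ for a small constant $s_0>0$, and draw $\lambda_0$ uniformly from $\Lambda$.

To realize this as a bilevel problem, take $\ell^{\rm tr}(\lambda,\theta)=a\theta^2/2-\lambda\theta$, start at $\theta_0=0$, and use an inner step $\eta$ with $\eta a\le1$. Then $\theta_K=B\lambda$ with $B=\eta\sum_{k<K}(1-\eta a)^k>0$, and both UD and the $K$-term Neumann IFT method compute the Jacobian $B$. Take $\ell^{\rm val}(\theta;z)=\mathcal L(\theta/B;z)$.

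The updates are increasing and point inward at both endpoints. For small $s_0$, the example therefore satisfies Assumption 3.1 with any prescribed $L,\gamma,\rho>0$ and $P\ge1/|\Lambda|$.

### 5.3 Lower bounds

If $b$ has mean $\kappa>0$ on the validation set, crossing the inflection point at $x=0$ takes time about $\pi/\sqrt\kappa$. At $\kappa\asymp\tau^{-2}$, this time has derivative of order $\tau^3$ in $\kappa$. This is the source of the matching lower bound.

**Theorem 5.3** (Matching lower bound, proof in Appendix B.6). *Consider Example 5.2 with either schedule of Theorem 5.1. If $\tau$ and $m$ exceed a constant, then*
$$\epsilon_{\rm arg}\gtrsim\epsilon_{\rm stab}\gtrsim\frac{\min\{\tau^3,\,T,\,m\}}m,$$
*and some distribution $\mathcal D$ supported on two points gives*
$$\epsilon_{\rm gen}\gtrsim\frac{\min\{\tau^3,\,\sqrt T,\,\sqrt m\}}m .$$

Hence uniform stability gives the correct order of the worst-case generalization error exactly when $\tau^6\lesssim\min\{T,m\}$. Since the example is $C^\infty$, assuming more derivatives cannot lower the exponent 3.

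### 5.4 The role of the schedule

Without sampling noise, the shape of the schedule is irrelevant.

**Proposition 5.4** (Full-batch updates, proof in Appendix B.7). *Suppose Assumption 3.1 holds, the inner loop is deterministic, and each outer step averages the hypergradient over $S$. Then $\epsilon_{\rm arg}\lesssim\tau^3/m$ for every schedule with $\tau\ge1$.*

With sampling noise, large steps can attract the iterate to a local maximum, and small steps then release it.

**Proposition 5.5** (One drop in the step size, proof in Appendix B.8). *There is a fixed problem with a uniform start and the following property. For every integer $\tau\ge1$ and odd $m\ge50e^{\tau/20}$, some nonincreasing schedule with two values and sum $\tau$ satisfies Assumption 3.1 and has $\epsilon_{\rm arg}\gtrsim e^{\tau/20}/m$.*

## 6 Conclusion and discussion

On a bounded range and from a random start, nonconvexity in one direction raises the convex rate $\tau/m$ to at most $\tau^3/m$ under constant or $c/t$ steps. This rate is attained, both for stability and for generalization, until the elementary bounds take over. There is no conflict with [1], whose example has no bounded invariant interval.

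**Limitations.** The proofs use the order of the real line and do not cover coupled hyperparameters, projections or warm-started inner loops. The constants $L,\gamma,\rho$ may be exponential in $K$, and we have not optimized the dependence on them. It remains open which other schedules admit the cubic bound.

## A Overview of main results

| Quantity | Earlier upper bound | This paper, under Assumption 3.1 |
|---|---|---|
| Stability, $\alpha_t=c/t$ with $c$ fixed | $T^{c\gamma/(1+c\gamma)}/m$ [2, 3] | $\Theta(\min\{\log^3T,m\}/m)$ |
| Stability, constant steps | $e^{\gamma\tau}/m$ [1, 2], or trivially $T/m$ | $\Theta(\min\{\tau^3,T,m\}/m)$ |
| Generalization, either schedule | stability or uniform convergence | $\Theta(\min\{\tau^3,\sqrt T,\sqrt m\}/m)$ |
| Stability, full batch | exponential [2] | $O(\tau^3/m)$ |

## B Proofs of main theoretical results

### B.1 Proof of Proposition 4.1

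Write $\boldsymbol\lambda=x\boldsymbol v+\boldsymbol y$ with $\boldsymbol y\perp\boldsymbol v$. By the first condition, $\nabla_{\boldsymbol y}\mathcal L(\cdot;z)$ does not depend on $x$. Hence $\mathcal L(\boldsymbol\lambda;z)=\mathcal L_1(x;z)+\mathcal L_2(\boldsymbol y;z)$ for $z\in S$. By the second condition, $\mathcal L(\cdot;\tilde z_i)-\mathcal L(\cdot;z_i)$ depends only on $x$. So the updates of $x$ and $\boldsymbol y$ decouple, and those of $\boldsymbol y$ are the same in both runs. ∎

### B.2 Proof of Lemma 4.3

**Extension.** Beyond each endpoint of $\Lambda$, bring $g'$ linearly to zero over a unit length, and then taper the resulting constant slowly to zero. This keeps $|g'|\le\gamma$, while $|g|$, the Lipschitz constant of $g'$ and the length of the support are $O(1)$. Let $\Omega$ contain these supports and the $(L/\gamma)$-neighborhood of $\Lambda$.

The conditions of Definition 4.2 are immediate for $G=\mathrm{id}-\alpha g$. For the inverse, $\alpha\gamma\le1/2$ gives
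$$G^{-1}(x)=x+\alpha g(G^{-1}x)=x+\alpha g(x)+O(\alpha^2),$$
$$(G^{-1})'(x)=\big(1-\alpha g'(G^{-1}x)\big)^{-1}=1+\alpha g'(x)+O(\alpha^2).$$

**Interpolation.** Let $S$ and $\tilde S$ differ at index $i$, and draw independent uniform variables $U_t\in(0,1)$. For $s\in[0,1]$, define a run that uses $\tilde z_i$ in place of $z_i$ at step $t$ exactly when $U_t\le s$. The runs at $s=0$ and $s=1$ are those on $S$ and $\tilde S$.

As $s$ increases, the output changes only at values $U_t$ with $i_t=i$. Condition on $i_t=i$ and $U_t=s$. The other steps then draw their examples i.i.d. from one mixture of the two empirical laws. Both versions of step $t$ land within $L\alpha_t$ of $\lambda_{t-1}$. By monotonicity,
$$\mathbb E|\lambda_T-\tilde\lambda_T|\le\frac1m\int_0^1\sum_t\mathbb E_s\big|\Phi_{t,T}\big([\lambda_{t-1}-L\alpha_t,\lambda_{t-1}+L\alpha_t]\big)\big|\,ds .$$

**Cells.** Cover $\Lambda$ by consecutive cells $J$ of length $L\alpha_t$, and let $J^*\subset\Omega$ be the concentric interval of triple length. By independence of past and future, the $t$-th expectation is at most $\sum_J\pi_Ja_J$, where
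$$\pi_J=\mathbb P(\lambda_{t-1}\in J)\le P\,\mathbb E|\Phi_{0,t-1}^{-1}(J^*)|,\qquad a_J=\mathbb E|\Phi_{t,T}(J^*)|.$$
Each cell satisfies $a_J\le R_t$ or $\pi_J\le PR_t$. Since $\sum\pi_J=1$ and $\sum a_J\le3|\Omega|$, we obtain $\sum\pi_Ja_J\le(1+3P|\Omega|)R_t$. ∎

### B.3 Proof of Lemma 4.4

**Step 1: a dominating measure.** Extend the chain to an infinite i.i.d. sequence. Define measures on $\Omega$ by
$$\nu_n(E)=\mathbb E|H_{1:n}(E)|,\qquad \Gamma=\alpha\sum_{n\ge0}\omega^n\nu_n,\qquad \omega=1-1/T .$$
Then $\Gamma(\Omega)=\tau|\Omega|$. Since $\nu_{n+j}\ge(1-M\alpha)^j\nu_n$, summing over $j$ gives
$$\Gamma\ge\frac{\alpha\,\omega^T}{M\alpha+1/T}\,\nu_n\gtrsim\nu_n\qquad(n\le T). \tag{2}$$

The maps are i.i.d., so $\Gamma(E)=\alpha|E|+\omega\,\mathbb E\Gamma(H_1E)$. For bounded $\varphi\ge0$, put $\mathcal T\varphi(y)=\mathbb E\varphi(H_1^{-1}y)-\varphi(y)$. Integrating $\varphi$ against this identity yields
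$$\int\mathcal T\varphi\,d\Gamma=(1-\omega)\int\mathbb E\varphi(H_1^{-1}y)\,d\Gamma(y)-\alpha\int_\Omega\varphi\ \le\ \alpha|\Omega|\,\|\varphi\|_\infty. \tag{3}$$

**Step 2: gates.** Put $\kappa=r/(2\tau)\asymp\tau^{-2}$. Call an interval $A$ of length $3r$ a *gate* if $|u|\ge\kappa$ on $A$. We claim that
$$\Gamma(J)\lesssim\tau^2(|J|+\alpha)\quad\text{for every interval $J$ in the middle third of a gate.} \tag{4}$$
By reflection, assume $u\le-\kappa$ on $A$. Put $\delta=M\alpha$. For small $c_1$, we have $\delta\le\kappa/2\le r/4$. By covering, it suffices to treat $J=[y_1,y_1+\delta]$.

Let $D(y)=H_1^{-1}(y)-y$. Then $|D|\le\delta$, and $\mathbb ED\ge\alpha\kappa/2$ on $A$. The noise level $s(y)=(\mathbb ED(y)^2)^{1/2}/\alpha$ is $M$-Lipschitz. Since $r^2\asymp\kappa$,
$$s_*^2:=\kappa+\max_As^2\lesssim\kappa+s(y)^2\qquad(y\in A).$$

Put $h=3M\alpha s_*^2/\kappa\ge3\delta$ and $y_2=y_1+2\delta$. Define a continuous function $\psi\ge0$ as follows:

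- it vanishes to the left of $y_1-\delta$;
- it rises linearly from $0$ to $1$ on $[y_1-\delta,y_2]$;
- it then solves $\psi'=-\psi/h-2/r$ until it reaches $0$, and vanishes afterwards.

The last stage has length at most $r/2$, so the $\delta$-neighborhood of the support lies in $A$. Let $\varphi(y)=\int_{-\infty}^y\psi$. Then $\|\varphi\|_\infty\le2h$, and $\mathcal T\varphi=0$ outside $A$. Taylor's formula gives
$$\mathcal T\varphi(y)=\psi(y)\,\mathbb ED+\mathbb E\int_0^{D}(D-w)\,\psi'(y+w)\,dw .$$

For $y\in J$, we have $\psi(y)\ge1/3$, and $\psi'=1/(3\delta)$ on the range of integration. Thus
$$\mathcal T\varphi(y)\ge\frac{\alpha\kappa}6+\frac{\alpha s(y)^2}{6M}\gtrsim\alpha s_*^2 .$$

Now let $y\in A$ be arbitrary and $|w|\le\delta$. The derivative $\psi'(y+w)$ can be negative only if $y+w\ge y_2$. On $[y_2,\infty)$, the function $\bar\psi=\psi+2h/r$ satisfies $-\bar\psi/h\le\bar\psi'\le0$. On $[y_2-\delta,y_2]$, we have $\psi\ge2/3$. These two facts give $\bar\psi(y+w)\le3\bar\psi(y)$ whenever $y+w\ge y_2$. Hence $\psi'(y+w)\ge-3\psi(y)/h-6/r$ in all cases, and
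$$\mathcal T\varphi(y)\ge\psi(y)\Big(\frac{\alpha\kappa}2-\frac{3\alpha^2s_*^2}{2h}\Big)-\frac{3\alpha^2s_*^2}r\ge-\frac{3\alpha^2s_*^2}{r}.$$

Insert both estimates into (3) and use $\Gamma(\Omega)\lesssim\tau$. This gives
$$\alpha s_*^2\,\Gamma(J)\lesssim\alpha h+\alpha^2s_*^2\,\tau/r .$$
Therefore $\Gamma(J)\lesssim\alpha/\kappa+\alpha\tau/r\lesssim\alpha\tau^2$, which proves (4).

**Step 3: stopping at a gate.** Let $x\in I$ satisfy $u'(x)\le0$. Let $x_+$ be the first point to its right with $u'(x_+)=1/\tau$, so that $x_+\ge x+20r$. On $[x_+,x_++9r]$ we have $1/(2\tau)\le u'\le2/\tau$. According to the sign of $u$ at the midpoint, either the first or the last third of this interval is a gate.

Find a gate to the left of $x$ in the same way, and let $U$ be the open interval between the two centers. If $u'$ never reaches $1/\tau$ on one side, let $U$ be unbounded on that side. Then $I\subset U$, and $u'\le2/\tau$ on $U$.

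Put $I_n=H_{1:n}(I)$. Let $n_*$ be the first $n$ with $I_n\not\subset U$ or $|I_n|>r/4$. For $n<n_*$,
$$\mathbb E\big[|I_{n+1}|\,\big|\,H_1,\dots,H_n\big]\le(1+2\alpha/\tau+M\alpha^2)|I_n|\le(1+3/T)|I_n| .$$
Hence $\mathbb E|I_{n_*\wedge N}|\le e^3|I|\lesssim\alpha$.

If $|I_{n_*}|>r/4$, then $\Gamma(I_{n_*})\le\tau|\Omega|\lesssim\tau^2|I_{n_*}|$. Otherwise $I_{n_*}$ lies within $r/4+\delta\le r/2$ of a gate center, and (4) applies. By independence of the later maps and (2),
$$\mathbb E|I_N|\lesssim\mathbb E\big[|I_N|;\,n_*>N\big]+\mathbb E\big[\Gamma(I_{n_*});\,n_*\le N\big]\lesssim\tau^2\big(\mathbb E|I_{n_*\wedge N}|+\alpha\big)\lesssim\alpha\tau^2 .\qquad∎$$

### B.4 Proof of Lemma 4.5

Write $x_n=H_{1:n}(x)$, $J_n=H_{1:n}'(x)$ and $Z=Z^+\cup Z^-$. We always have $J_N\le e^{M\tau}$. For small $c_2$, each step moves by at most $r$.

**A rare event.** Let $\mathcal B$ be the event that the sum of $x_n-x_{n-1}-\beta_nu(x_{n-1})$ over some block of consecutive indices exceeds $r$ in absolute value. The conditional means of these terms have total absolute value at most $M\sum\beta_n^2\le r/2$. The centered terms are bounded by $2M\beta_n$. For small $c_2$, the maximal Azuma inequality gives
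$$\mathbb P(\mathcal B)\le2\exp\Big(-\frac{(r/4)^2}{8M^2\sum\beta_n^2}\Big)\le2e^{-M\tau}.$$
Hence $\mathbb E[J_N;\mathcal B]\le2$.

**Drift near $Z$.** Let $\zeta\in Z$ and $|y-\zeta|\le10r$. Then $|u'(y)-u'(\zeta)|\le1/(2\tau)\le|u'(\zeta)|/2$, so $u'$ keeps its sign. Since $|u(\zeta)|\le r|u'(\zeta)|$, it follows that
$$u(y)\,(y-\zeta)\,u'(\zeta)\ge0\qquad\text{for }2r\le|y-\zeta|\le10r. \tag{5}$$

**Part 1.** Let $\zeta\in Z^-$ and $|x-\zeta|\le6r$. Outside $\mathcal B$, the path stays within $8r$ of $\zeta$. To see this, suppose it first exceeds $\zeta+8r$ at time $n$, and let $j<n$ be the last time with $x_j\le\zeta+6r$. Then $x_{j+1}\le\zeta+7r$, and by (5) the drift is nonpositive at $x_{j+1},\dots,x_{n-1}$. So $x_n\le\zeta+8r$, a contradiction. The other side is symmetric.

Within $8r$ of $\zeta$ we have $u'<0$, and so $\mathbb EH_n'\le1+M\beta_n^2$. Stopping at the first exit gives $\mathbb EJ_N\le e^{M\sum\beta_n^2}+2\lesssim1$.

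**Part 2.** Outside $\mathcal B$, the path never enters $Z^+$. Indeed, suppose $x_n=\zeta\in Z^+$, and let $j<n$ be the last time with $|x_j-\zeta|>5r$. Say $x_j>\zeta+5r$, so that $x_{j+1}>\zeta+4r$. By (5), the drift is then nonnegative until the path first falls to $\zeta+2r$ or below. Such a fall forces $\mathcal B$.

Let $n_*$ be the minimum of $N$ and the first entrance time into $Z$. Put
$$w=(u^2+\tau^{-4})^{1/2},\qquad W=1/w,\qquad\text{so that}\quad 1\lesssim W\le\tau^2 .$$
For $y\notin Z$, either $|u'(y)|<1/\tau$ or $|u'(y)|<|u(y)|/r$. In both cases $|u'(y)|\lesssim\tau w(y)$.

A step from $y$ has length at most $M\sqrt{c_2}/\tau$. Along it, we still have $|u'|\lesssim\tau w(y)$, and hence $w\asymp w(y)$ for small $c_2$. Consequently $|W'|\lesssim\tau W(y)$ and $|W''|\lesssim\tau^2W(y)$ almost everywhere along the step. Also,
$$(uW)'(y)=\frac{\tau^{-4}u'(y)}{w(y)^3}\lesssim\frac{W(y)}{\tau}.$$
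Taylor's formula and Definition 4.2 now give, for a constant $C$,
$$\mathbb E\big[H_n'(y)W(H_ny)\big]=W(y)+\beta_n(uW)'(y)+O\big(\beta_n^2\tau^2W(y)\big)\le\Big(1+\frac{C\beta_n}\tau+C\beta_n^2\tau^2\Big)W(y).$$
The product of these factors over $n$ is $O(1)$. Optional stopping gives $\mathbb E[J_{n_*}W(x_{n_*})]\lesssim W(x)$, and so $\mathbb EJ_{n_*}\lesssim\tau^2$.

If $x_{n_*}\in Z^-$, Part 1 applies to the remaining maps. If $x_{n_*}\in Z^+$, then $\mathcal B$ has occurred. Otherwise $n_*=N$. Altogether, $\mathbb EJ_N\lesssim\tau^2$. ∎

### B.5 Proof of Theorem 5.1

The two runs coincide unless the replaced index is drawn, so $\epsilon_{\rm arg}\le|\Lambda|\min\{T/m,1\}$. By Lemma 4.3, the stability bound will follow from $\sum_tR_t\lesssim\tau^3$. Note that $R_t\le|\Omega|$ always.

**Constant steps.** If $\alpha>c_1\tau^{-2}$, then $T<\tau^3/c_1$ and we are done. Otherwise, take an interval $I$ as in the definition of $R_t$ and a point $x\in I$. If $v'(x)\le0$, apply Lemma 4.4 to the $v$-chain $G_{t+1},\dots,G_T$. If $v'(x)>0$, apply it to the $(-v)$-chain $G_{t-1}^{-1},\dots,G_1^{-1}$. Thus $R_t\lesssim\alpha\tau^2$, and the sum is $O(\tau^3)$.

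**Steps $c/t$.** Let $t_1=\lceil c^2\tau^3/c_2\rceil\lesssim\tau^3$, so that $\sum_{s>t_1}\alpha_s^2\le c_2\tau^{-3}$. The terms with $t\le t_1$ contribute $O(\tau^3)$. For $t>t_1$ we have $|I|\le r$, so one of two cases occurs.

- Every point of $I$ is farther than $5r$ from $Z^+(v)$. Then Lemma 4.5(2) gives $\mathbb E|\Phi_{t,T}(I)|\lesssim\tau^2|I|$.
- Every point of $I$ is within $6r$ of $Z^+(v)=Z^-(-v)$. Then Lemma 4.5(1) gives $\mathbb E|\Phi_{t_1,t-1}^{-1}(I)|\lesssim|I|$. The remaining inverse maps stretch lengths by at most $\prod_{s\le t_1}(1-\frac1{2s})^{-1}\lesssim\sqrt{t_1}\lesssim\tau^2$.

Thus $R_t\lesssim\alpha_t\tau^2$, and the sum is again $O(\tau^3)$.

**Generalization.** It remains to show $|\epsilon_{\rm gen}|\lesssim\sqrt{\min\{T,m\}}/m$. Condition on the indices, and let $\mathcal I$ be the set of those drawn. Examples outside $\mathcal I$ are independent of $\lambda_T$ and contribute zero. Put
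$$X(\lambda)=\sum_{i\in\mathcal I}\big(\mathbb E_z\mathcal L(\lambda;z)-\mathcal L(\lambda;z_i)\big).$$
At any fixed point, $X$ has mean zero. Also $\mathbb E|X'(\lambda)|\le L\sqrt{|\mathcal I|}$ for almost every $\lambda$, by independence. Hence
$$|\mathbb EX(\lambda_T)|\le\int_\Lambda\mathbb E|X'|\le L|\Lambda|\sqrt{\min\{T,m\}}.\qquad∎$$

### B.6 Proof of Theorem 5.3

The coordinate $x_t=x(\lambda_t)$ runs SGD on $F$, with steps multiplied by $s_0(8/|\Lambda|)^2$. We write $\alpha_t$ and $\tau$ for the rescaled quantities, which changes the claims only by constants. For small $s_0$ and large $\tau$, we may assume $\alpha_1\le1/3200$ and $\tau\ge3200$.

**Step 1: parameters.** Let $C$ be a large constant, on which the hidden constants in Steps 1 and 2 do not depend. Choose
$$p_0=0,\quad \Delta=\frac C{\min\{\tau^3,T,m\}}\qquad\text{for stability},$$
$$p_0=\tfrac12,\quad \Delta=\frac C{\min\{\tau^3,\sqrt T,\sqrt m\}}\qquad\text{for generalization}.$$
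Put $p_1=p_0+\Delta$. Since $T\ge\tau$, we have $\Delta\le1/4$ when $\tau$ and $m$ are large. In both cases,
$$\Delta\ge\frac{C}{\min\{\tau^3,T\}},\qquad \frac{p_1}{\Delta^2\min\{T,m\}}\le\frac1C. \tag{6}$$

Let $A=200(1+\sum_t\alpha_t^2)$, so that $A\le\tau/8$. Define $\kappa_0,\kappa_1$ and $\varepsilon$ by
$$\frac\pi{\sqrt{\kappa_0}}=\tau+4A,\qquad \frac\pi{\sqrt{\kappa_1}}=\tau-4A,\qquad \varepsilon=\frac{\kappa_1-\kappa_0}\Delta\asymp\frac A{\tau^3\Delta}.$$
Put $W_t=1+\tau_t+A$ and $V=\varepsilon^2p_1\sum_t\alpha_t^2W_t^4$. We claim that
$$\varepsilon\lesssim1/C,\qquad \alpha_t\varepsilon W_t\lesssim1/C,\qquad V/A^2\lesssim1/C. \tag{7}$$
For $c/t$ steps, the quantities $A$, $\alpha_tW_t$ and $\sum\alpha_t^2W_t^4$ are $O(1)$, so (7) follows from (6). For constant steps, use $\alpha=\tau/T$, $W_t\lesssim\tau$ and $A\asymp1+\tau^2/T$. The three left sides of (7) are then at most constants times
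$$\frac{\tau^{-3}+T^{-1}}{\Delta},\qquad \frac1{T\Delta},\qquad \frac{p_1}{\Delta^2T},$$
and (6) applies again.

Let $z^0=(0,\kappa_0-p_0\varepsilon)$ and $z^1=(1,\kappa_0-p_0\varepsilon+\varepsilon)$. By (7), these are valid examples. Let $\mathcal D_p$ give mass $p$ to $z^1$ and $1-p$ to $z^0$. Under $\mathcal D_{p_j}$, the coordinate $b$ has mean $\kappa_j$.

**Step 2: passage time.** Fix $j\in\{0,1\}$ and $x_0\in[-3,-2]$, and draw $S\sim\mathcal D_{p_j}^m$. By (6), the empirical mean $\kappa$ of $b$ has variance at most $(\kappa_1-\kappa_0)^2/C$. By Chebyshev's inequality, with probability $1-O(1/C)$,
$$0<\kappa\le1,\qquad \big|\pi/\sqrt\kappa-\pi/\sqrt{\kappa_j}\big|\le A. \tag{8}$$

For such a dataset, define
$$w(x)=\sqrt{x^2+\kappa},\qquad \Theta(x)=\int_{x_0}^xw^{-2},\qquad e_t=\Theta(x_t)-\tau_t .$$
Then $\pi/\sqrt\kappa-1\le\Theta(2)\le\pi/\sqrt\kappa$. Stop at the first time that $x_t\ge2$ or $|e_t|>A$.

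Consider a step $t$ up to this time, and write $w=w(x_{t-1})\le4$. Since $|(1/w)'|\le\Theta'$, we have $1/w\le W_t$. The increment is
$$x_t-x_{t-1}=\alpha_t(w^2+\zeta_t),\qquad \zeta_t=b_{i_t}-\kappa .$$
Given $S$, the variables $\zeta_t$ are i.i.d. and centered, with $|\zeta_t|\le\varepsilon$. Their conditional variance has mean at most $\varepsilon^2p_1$.

By (7), the increment is at most $w/2$ in absolute value. The function $w(\cdot)$ is 1-Lipschitz, so $|\Theta''|\le16w^{-3}$ along the step. Therefore
$$\big|e_t-e_{t-1}-\alpha_t\zeta_t/w^2\big|\le64\alpha_t^2+16\alpha_t^2\zeta_t^2W_t^3 .$$
The terms $64\alpha_t^2$ sum to at most $A/3$. The last terms have expected sum at most $16V/A$, since $W_t\ge A$. The stopped martingale $\sum\alpha_t\zeta_t/w^2$ has second moment at most $V$. By the inequalities of Markov and Doob, with probability $1-O(1/C)$, (8) holds and $|e_t|\le A$ up to and including the first time that $x_t\ge2$.

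Fix $C$ so that this probability is at least $3/4$. On this event:

- If $j=0$, then $\Theta(2)\ge\tau+3A-1>\tau+A$. Hence $x_T<2$.
- If $j=1$, then $\Theta(2)\le\tau-3A$. The iterate has therefore reached $2$ by the first time that $\tau_t>\tau-2A$, and the remaining steps sum to at least $1$. On $[2,3]$, every example pushes to the right with speed at least $3$. Since the updates are increasing, the iterate passes $3$ and cannot return. Hence $x_T\ge3$.

**Step 3: conclusion.** Put
$$f(x)=F(x;z^0)-F(x;z^1)=\varepsilon x+\int_0^x\chi,\qquad \Psi(p)=\mathbb E_{S\sim\mathcal D_p^m}f(x_T).$$
Replacing $z^0$ by $z^1$ raises an update pointwise. Under the monotone coupling of the datasets, $x_T$ is thus nondecreasing in $p$ for every start. Starts in $[-3,-2]$ have probability $1/8$. For them, Step 2 shows that the mean of $\int_0^{x_T}\chi$ increases by at least $1/2$ from $p_0$ to $p_1$. Hence $\Psi(p_1)-\Psi(p_0)\ge1/16$, and some $p\in(p_0,p_1)$ has $\Psi'(p)\ge1/(16\Delta)$.

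Let $\hat p$ be the empirical frequency of $z^1$. Differentiating the product measure gives
$$\Psi'(p)=\sum_{i=1}^m\Big(\mathbb E[f(x_T)\mid z_i=z^1]-\mathbb E[f(x_T)\mid z_i=z^0]\Big)=\frac{m\,\mathbb E[(\hat p-p)f(x_T)]}{p(1-p)}.$$
The middle expression is at most $2m\epsilon_{\rm stab}/s_0$, because $s_0f$ is a difference of two losses. In the last expression, $s_0\,\mathbb E[(\hat p-p)f(x_T)]$ equals $\epsilon_{\rm gen}$ under $\mathcal D_p$.

The first choice of parameters thus gives $\epsilon_{\rm stab}\gtrsim1/(m\Delta)$. The second has $p\in[1/2,3/4]$ and gives $\epsilon_{\rm gen}\gtrsim1/(m\Delta)$. ∎

### B.7 Proof of Proposition 5.4

Interpolate linearly between the drifts of the twin datasets, which differ by at most $2L/m$ on $\Lambda$. For an interpolated drift $v$, extended as in B.2, put $J_{s,t}=\prod_{s<j\le t}(1+\alpha_jv'(\lambda_{j-1}))$. The derivative of $\lambda_T$ along the interpolation is at most $(2L/m)\sum_t\alpha_tJ_{t,T}$ in absolute value. Also $\mathbb EJ_{0,T}\le P|\Lambda|$, since $\lambda_0\mapsto\lambda_T$ is an increasing self-map of $\Lambda$. It therefore suffices to prove
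$$J_{t,T}\lesssim\tau^2+J_{0,T}.$$

The updates are increasing and fix the zeros of $v$, so every orbit is monotone. Let $n\in[t,T]$ be the first time with $v'(\lambda_n)>1/\tau$. If there is none, then $J_{t,T}\le e$. Otherwise $J_{t,n}\le e$, and there are two cases.

Suppose $|v(\lambda_n)|\ge r/\tau$. By the mean value theorem, $v(\lambda_j)=v(\lambda_{j-1})(1+\alpha_jv'(y_j))$ for some $y_j$ between $\lambda_{j-1}$ and $\lambda_j$. Since $v'$ is Lipschitz and $\sum_j|\lambda_j-\lambda_{j-1}|\le|\Lambda|$, we get $J_{n,T}\lesssim v(\lambda_T)/v(\lambda_n)\lesssim\tau^2$.

Otherwise $\lambda_n\in Z^+(v)$. By (5), there is a zero of $v$ within $2r$ of $\lambda_n$, and $v'>0$ on the segment joining them. All earlier iterates lie on this segment. Hence $J_{0,t}\ge1$ and $J_{t,T}\le J_{0,T}$. ∎

### B.8 Proof of Proposition 5.5

Take $\Lambda=[-4,4]$ and $\gamma=1$. Choose smooth functions $\phi,\psi$ supported in $\Lambda$, with derivatives bounded by $1$, such that $\phi(x)=x$ and $\psi(x)=1$ on $[-1,1]$. Use four examples, with negative hypergradients $\phi$, $-0.8\phi$, $0$ and $\psi$. These are realized as in Example 5.2. Let $S$ contain $(m-1)/2$ copies of each of the first two and one copy of the third. In $\tilde S$, replace the third by the fourth.

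First take $\tau$ steps of size $1/2$. With probability at least $1-\tau/m\ge1/2$, the replaced index is not drawn. Condition on this. Inside $[-1,1]$, the quantity $\log|\lambda_t|$ is then a random walk with equally likely increments $\log1.5$ and $\log0.6$. Their mean is less than $-1/20$, so with positive probability the partial sums stay below $-t/20$ for all $t\ge1$. Also $|\lambda_0|\le1/2$ with probability $1/8$. Hence, with probability bounded below by a constant, both runs end this phase at the same point, of absolute value at most $e^{-\tau/20}/2$.

Next take $N$ steps of size $\tau/(2N)$. The accumulated noise has variance $O(\tau^2/N)$. By the inequalities of Doob and Grönwall, as $N\to\infty$ the two runs converge uniformly in probability to their mean flows. On $[-1,1]$, these are
$$\dot x=\mu x\qquad\text{and}\qquad\dot x=\mu x+\frac1m,\qquad\text{where }\mu=\frac{1-1/m}{10}.$$
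Up to time $\tau/2$, the first solution stays in $[-1/2,1/2]$. The gap between the solutions grows to $(e^{\mu\tau/2}-1)/(\mu m)$. Since $m\ge50e^{\tau/20}$, this is at most $1/4$, so both solutions stay in $[-1,1]$. The gap is also $\gtrsim e^{\tau/20}/m$. Taking $N$ large proves the claim. ∎
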